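# The Price of Population Size in Collective Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Collective graphical models were introduced with a sampler whose running time, in experiments, did not grow with the population size $M$. This paper shows how far that behavior can extend, for time-varying Markov chains with $L$ states and one exact count per time step.

We construct four-state chains of length $\mathrm{polylog}(M)$ on which data drawn from the model determine every location count with high probability. Yet under the learning with errors assumption, no $\mathrm{polylog}(M)$-time algorithm estimates a designated count with error $o(\sqrt M)$. Ignoring the data already gives error $O(\sqrt M)$.

For fixed $L$ and strictly positive chains, we also compute posterior means in time $M^{L/2}$ times a polynomial in the input length. For $L\ge5$, the strong exponential time hypothesis excludes every exponent below $L/2-2$, even with additive error $\sqrt M$.

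## 1 Introduction

Aggregate data are compact: a count of $M$ individuals occupies $\log M$ bits. It is natural to want inference to be as economical as the data. Sheldon and Dietterich [1] pursued this goal with *collective graphical models* (CGMs). For birds moving among $L$ locations, they noted that variable elimination faces $O(M^{L^2-1})$ values of a transition table. They replaced it with a Gibbs sampler whose cost per move is independent of $M$, observed the same of its total running time, and asked for a convergence analysis.

We ask what *any* algorithm can achieve when it must also be polynomial in the length of the chain. Under standard complexity assumptions, a substantial dependence on $M$ is unavoidable.

**Main concepts.** Consider four locations $0,a,b,c$, each holding about $M/4$ birds. The birds at $0$ and $c$ redistribute themselves between these two locations by fair coin flips, and we count the birds in $\{a,b,c\}$. The count at $c$ now equals a known number minus the counts at $a$ and $b$. Next the birds at $0$ and $a$ redistribute themselves, and we count $\{a,c\}$. Up to a known number, the new count at $a$ is the sum of the old counts at $a$ and $b$.

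The birds moved at random, but every explanation of the data must carry out an addition. Repeated additions turn a disagreement of one bird between two explanations into a disagreement much larger than $\sqrt M$, so that at most one of them is plausible. A single count can thus store about $\frac12\log_2M$ bits, and the surveys can compute with them.

**Contributions.** Theorem 1 gives four-state chains on which the posterior mean is essentially exact on typical data. Under the learning with errors (LWE) assumption, efficient algorithms gain at most a constant factor over the prior mean for a designated count. Proposition 1 shows that this cannot happen with three states, when surveys count regions and nonzero expected counts are large.

Theorems 2 and 3 concern arbitrary data in strictly positive chains. For fixed $L\ge5$, and under the strong exponential time hypothesis (SETH), they place the optimal exponent of $M$ between $L/2-2$ and $L/2$.

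**Related Work.** The closest result is that of Sheldon, Sun, Kumar and Dietterich [2], who proved exact inference in tree-structured CGMs NP-hard. Their reduction uses worst-case data and a growing number of states. Our bounds fix the number of states and allow large errors, and Theorem 1 uses data drawn from the model. Later work developed message passing and optimization methods [4–6]. Liu, Sheldon and Dietterich [3] proved that a fixed CGM becomes Gaussian as $M\to\infty$. In Theorem 1 every possible transition has expected count at least $M/8$, and inference is still hard.

Encoding Subset Sum by repeated doubling is a known device for integer programs of small treewidth [7, §5.2]; see also [8] and the SETH bounds of [9]. De Loera and Onn [10] encode integer programs in tables with non-decomposable margins. Those results make feasibility hard, whereas every data vector is feasible in a positive chain. Gupta et al. [11] prove cryptographic hardness of posterior sampling with priors given by neural networks. We use a hidden number problem in the sense of [12], obtained from LWE by an idea of Brakerski et al. [13]. Hiding a small shift in larger noise is a standard cryptographic technique.

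## 2 Problem Setup

A *survey chain* is a Markov chain $X_0,\dots,X_T$ on locations $\{0,\dots,L-1\}$, with transition matrices $P_t$, together with conditionally independent detections $Y_1,\dots,Y_T\in\{0,1\}$, where $\Pr(Y_t=1\mid X_t=i)=\rho_t(i)$. For $M$ independent individuals, let $N_t(i)$ be the number at location $i$ at time $t$. We observe only the numbers $y_t$ detected at each time. This is a CGM on a tree with single-variable, hence decomposable, observed margins.

Parameters are ratios of $\beta$-bit integers, and $\sigma=T+\beta+\log_2M$ measures the input length. Throughout, $L$ is fixed and implied constants may depend on it.

A chain is *positive* if all its parameters lie in $(0,1)$, as required in [1]. Its *$\varepsilon$-smoothing* mixes the initial distribution and each conditional distribution with the uniform one, using weight $\varepsilon$. This makes the chain positive and changes the law of the population by at most $(2T+1)M\varepsilon$ in total variation.

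A chain is *regional* if each $\rho_t$ is the indicator of a set $O_t$. The data are then a linear function $y(N)$ of the counts, with $y(N)_t=\sum_{i\in O_t}N_t(i)$.

**Hardness assumptions.** Let $q$ be the least prime above $\kappa^9$. Let $\chi$ be the centered normal distribution of variance $\kappa$, rounded to an integer, and draw $s\sim\chi^\kappa$. An LWE sample is $(x,\langle x,s\rangle+\zeta \bmod q)$, with $x$ uniform in $\mathbb Z_q^\kappa$ and $\zeta\sim\chi$. The *LWE assumption* says that randomized polynomial-time algorithms distinguish polynomially many such samples from uniform ones only with advantage $o(1)$. It follows from the worst-case quantum hardness of approximating standard lattice problems within polynomial factors [14, 15].

We use SETH only through a theorem of Abboud et al. [16]: under SETH, for each $\eta>0$ there is $\delta>0$ such that Subset Sum with $m$ items and target $B$ cannot be solved in time $O(B^{1-\eta}2^{\delta m})$.

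**Building chains from programs.** Call the locations $1,\dots,L-1$ *registers*. A *program* defines a regional chain with uniform $X_0$ and one time step per instruction. To *mix* register $j$, each individual at $0$ or $j$ chooses one of these two locations by a fair coin. Everyone else stays put.

| Instruction | Movement | Region surveyed |
|---|---|---|
| $\mathrm{read}(j)$ | none | $\{j\}$ |
| $\mathrm{free}(j)$ | mix $j$ | $\emptyset$ |
| $\mathrm{set}(j;J)$, for a set $J$ of other registers | mix $j$ | $\{j\}\cup J$ |

Every $X_t$ is uniform. The counts form a Markov chain, in which mixing $j$ draws $N_t(j)\sim\mathrm{Bin}(N_{t-1}(0)+N_{t-1}(j),\frac12)$. All our programs begin by reading every register.

**Definition 1.** *A* trajectory *is an integer array $u$ with $\sum_iu_t(i)=0$ for all $t$, in which a register changes only when it is mixed. Its* readings *are $y(u)$, and $\|u\|=\sum_t\max_i|u_t(i)|$.*

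The difference of two possible count arrays is a trajectory. On trajectories, $\mathrm{free}(j)$ gives register $j$ an arbitrary value, while $\mathrm{set}(j;J)$ with reading $r$ assigns it $r-\sum_{i\in J}u(i)$. With zero readings and a scratch register $c$, we obtain

$$
\begin{aligned}
a\leftarrow a+b:&\quad \mathrm{set}(c;\{a,b\}),\ \mathrm{set}(a;\{c\});\\
a\leftarrow a-b:&\quad \mathrm{set}(c;\{b\}),\ \mathrm{set}(b;\{a,c\}),\ \mathrm{set}(a;\{b\}),\ \mathrm{set}(b;\{c\}).
\end{aligned}
$$

Both operations preserve $b$. Each value they write is, up to sign, an input or the output.

## 3 Lower Bounds for Inference

### 3.1 Four states and typical data

**Theorem 1.** *One can sample, in expected time $\mathrm{poly}(\kappa)$, a four-state regional chain with transition probabilities in $\{0,\frac12,1\}$ and $T\le\kappa^4$, a population size $M=2^{\Theta(\kappa\log\kappa)}$, and a time $\tau$, with the following properties for large $\kappa$. Here the population is drawn from the chain.*

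*(a) With probability $1-2^{-\Omega(\kappa)}$ over the chain, some function of $y$ equals the entire array $N$ with probability $1-2^{-\Omega(\kappa^2)}$, and every posterior mean $E[N_t(i)\mid y]$ has mean squared error $2^{-\Omega(\kappa^2)}$.*

*(b) Assume LWE. For every fixed $\gamma\in(0,1)$ and every randomized polynomial-time algorithm $\mathcal A$ given the chain, $M$, $\tau$ and $y$,*

$$\Pr\big(|\mathcal A(y)-N_\tau(1)|\le\gamma\sqrt M\big)\le C\sqrt\gamma+o(1),$$

*where $C$ is an absolute constant and the probability includes the choice of chain.*

*Both statements also hold for the positive chain obtained by $2^{-\kappa^2}$-smoothing.*

For comparison, the constant guess $M/4$ has root mean squared error $\sqrt{3M}/4$. By (a), a posterior sample equals $N$ with high probability. So under LWE, no polynomial-time run of the sampler of [1], from any efficiently computed start, approaches the posterior on these instances.

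**The construction.** Name the registers $a=1$, $b=2$, $c=3$. Let $Q=q^\kappa$ and $m=\lceil\log_2Q\rceil+\kappa$. Let $\Lambda$ be the least odd-indexed Fibonacci number that is at least $Q^2$, and put

$$M=\lfloor \Lambda Q/(16\kappa)\rfloor^2 .$$

We use two subprograms.

The *amplifier* starts with a value $e$ in $a$ and clears $b$ by $\mathrm{set}(b;\emptyset)$. It repeats the pair $b\leftarrow b+a$, $a\leftarrow a+b$ the number of times that puts $\Lambda e$ in $a$. It then undoes these additions by subtractions in reverse order, returning $a$ to $e$.

The *multiplier* for a unit $p\in\{1,\dots,Q-1\}$ modulo $Q$ starts with $e$ in $a$ and frees $b$, which takes some value $w$. Its further instructions follow the subtractive Euclidean algorithm, started from $(p',Q')=(p,Q)$:

- If $p'>Q'$, perform $b\leftarrow b+a$ and replace $p'$ by $p'-Q'$.
- If $p'<Q'$, perform $a\leftarrow a+b$ and replace $Q'$ by $Q'-p'$.
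- At $(1,1)$, perform $a\leftarrow a+b$ and stop.

The first two rules preserve $p'a+Q'b=pe+Qw$. We call the very last instruction the *slot*. If its reading is $r$, register $a$ ends with $pe+Qw+r$. All values written earlier have the form $\pm(\alpha e+\alpha'w)$ with $0\le\alpha\le p$ and $0\le\alpha'\le Q$.

Choose independent uniform units $p_1,\dots,p_m$ modulo $Q$. After its initial reads, the program frees $a$ and runs an amplifier. Then, for each $i$, it runs the multiplier for $p_i$ followed by an amplifier. Let $\tau$ be the time at which the first amplifier reaches its peak.

The subtractive Euclidean algorithm takes $O(\log^2Q)$ steps on average over $1\le p\le Q$ [17], and at least half of these $p$ are units. Hence $E[T]=O(\kappa^3\log^3\kappa)$. We resample if $T>\kappa^4$. This conditions on an event of probability $1-o(1)$, so we may treat the $p_i$ as independent below.

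By construction, the trajectories whose readings vanish outside the slots are parametrized by $e=(e_0,\dots,e_m)\in\mathbb Z^{m+1}$ and $w\in\mathbb Z^m$. Here $e_i$ is the input to amplifier $i$, and $w_i$ is the free value in multiplier $i$. Write $U(e,w)$ for this trajectory. Its slot readings and size satisfy

$$r_i=e_i-p_ie_{i-1}-Qw_i,\qquad \|U(e,w)\|\le3T\big(\Lambda\|e\|_\infty+Q\|w\|_\infty\big).\tag{1}$$

The next lemma says that sampling noise hides small trajectories.

**Lemma 1.** *For a four-state program with $M\ge8$ and a trajectory $v$ with $v_0=0$, the laws of $N+v$ and $N$ differ in total variation by at most $6\|v\|/\sqrt M+Te^{-M/32}$.*

*Proof.* We may assume $\|v\|\le\sqrt M/6$. The law $\mathrm{Bin}(n,\frac12)$ is unimodal with largest mass at most $1/\sqrt n$. Translating it by one, or increasing $n$ by one, therefore changes it by at most $1/\sqrt n$.

Couple two copies $N,N'$ step by step, trying to maintain $N'_t=N_t+v_t$. When $j$ is mixed, their binomials have $n$ and $n+h$ trials, where $h=v_t(0)+v_t(j)$, and the outcomes must differ by $v_t(j)$. Unconditionally $n\sim\mathrm{Bin}(M,\frac12)$, so $n\ge3M/8$ except with probability $e^{-M/32}$. Since $|h|\le M/8$, both binomials then have at least $M/4$ trials. The step fails with probability at most $2(|h|+|v_t(j)|)/\sqrt M\le6\max_i|v_t(i)|/\sqrt M$. Sum over $t$. $\square$

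*Proof of Theorem 1(a).* Call a possible count array *plausible* if all its entries are within $\kappa\sqrt M$ of $M/4$. By Hoeffding's inequality, $N$ is plausible except with probability $8(T+1)e^{-2\kappa^2}$.

Two plausible arrays with the same data differ by some $U(e,w)$ with zero readings. Thus $e_i\equiv p_1\cdots p_i\,e_0\pmod Q$. The amplifier peaks give $\Lambda|e_i|\le2\kappa\sqrt M$, so $|e_i|\le Q/8$.

Fix $e_0\not\equiv0\pmod Q$, and let $q^v$ be the largest power of $q$ dividing it. The residues $p_1\cdots p_i\,e_0$ are independent, and each is $q^v$ times a uniform unit modulo $Q'=Q/q^v$. There are at least $Q'/2$ such units, of which at most $Q'/4$ have a representative of absolute value at most $Q'/8$. So all $m$ residues are small with probability at most $2^{-m}$.

By a union bound, no nonzero $e_0$ survives, except with probability $Q2^{-m}\le2^{-\kappa}$. Then $e=0$, and (1) forces $w=0$. Each data vector therefore has at most one plausible array, and returning it recovers $N$ with the stated probability. This estimator has squared error at most $M^2=2^{O(\kappa\log\kappa)}$ when it fails, and the posterior mean does at least as well in mean square. $\square$

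*Proof of Theorem 1(b).* Write $Z=N_\tau(a)$, and let $\pi$ be the success probability of $\mathcal A$. We stop $\mathcal A$ at its time bound on all inputs. For $r\in\mathbb Z^m$, let $y+r$ denote the data with $r_i$ added at slot $i$.

*Step 1: from LWE to the slots.* Take $m+1$ samples $(x,z)$, discarding any with $x_1=0$. Using representatives in $[0,q)$, convert each to

$$A=\sum_{j=1}^\kappa x_jq^{j-1},\qquad B=q^{\kappa-1}z+\omega,$$

where $\omega$ is uniform in $\{0,\dots,q^{\kappa-1}-1\}$. Then $A$ is a uniform unit modulo $Q$. Index the pairs by $0,\dots,m$ and set

$$p_i=A_iA_{i-1}^{-1}\bmod Q,\qquad r_i=(B_i-p_iB_{i-1})\bmod Q .$$

The $p_i$ are independent uniform units. If the samples are uniform, $r$ is uniform on $\{0,\dots,Q-1\}^m$ and independent of the $p_i$.

If they are LWE samples, put $S=\sum_ks_kq^{\kappa-k}$. Then

$$AS\equiv q^{\kappa-1}\langle x,s\rangle+\sum_ks_kq^{\kappa-k}\sum_{j<k}x_jq^{j-1}\pmod Q,$$

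and the double sum is at most $q^{\kappa-1}\|s\|_1$ in absolute value. With probability $1-o(1)$, all draws from $\chi$ have absolute value at most $\kappa$. In that case $B_i\equiv A_iS+e_i$ with

$$|e_i|\le q^{\kappa-1}(\kappa^2+\kappa+1)\le Q/\kappa^6 .$$

Hence $r_i\equiv e_i-p_ie_{i-1}\pmod Q$. So $r$ is the vector of slot readings of some $v=U(e,w)$ with $\|w\|_\infty\le\|e\|_\infty+1$. By (1), $\|v\|=O(T\Lambda Q/\kappa^6)=O(\sqrt M/\kappa)$.

*Step 2: a distinguisher.* Build the chain from the $p_i$ and draw a fresh $N$ from it. This takes polynomial time, because binomials can be sampled in expected time polylogarithmic in the number of trials [18]. Accept if

$$|\mathcal A(y(N)+r)-Z|\le2\gamma\sqrt M.\tag{2}$$

For LWE samples, $y(N)+r=y(N+v)$, and $Z$ differs from $(N+v)_\tau(a)$ by $o(\sqrt M)$. By Lemma 1, the acceptance probability is at least $\pi-o(1)$. By the LWE assumption, the probability $\pi'$ of (2) for uniform $r$ also satisfies $\pi'\ge\pi-o(1)$.

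*Step 3: uniform slots hide $Z$.* Let $g=\lceil5\gamma\sqrt M/\Lambda\rceil$, so that $\Lambda g=(5+o(1))\gamma\sqrt M$. Let $K=\lceil\gamma^{-1/2}\rceil$. For $0\le k<K$ and a given $r$, let $v=U(e,w)$, where

$$e_0=kg,\qquad w_1=-\lfloor(r_1+p_1kg)/Q\rfloor,$$

and all other coordinates are zero. Then $|w_1|\le kg$, and (1) gives

$$\big(y(N)+r,\ Z+k\Lambda g\big)=\big(y(N+v)+r',\ (N+v)_\tau(a)\big).$$

Here $r'$ is $r$ with its first coordinate replaced by $(r_1+p_1kg)\bmod Q$, so $r'$ is again uniform.

In the first amplifier the entries of $v$ rise and fall geometrically, contributing $O(k\Lambda g)$ to $\|v\|$. All other entries are $O(kQg)$, and $TQ=o(\Lambda)$. Thus $\|v\|=O(k\gamma\sqrt M)$. Applying Lemma 1 for each $r$ and averaging,

$$\Pr\big(|\mathcal A(y(N)+r)-Z-k\Lambda g|\le2\gamma\sqrt M\big)\ge\pi'-O(k\gamma)-o(1).$$

These $K$ events are disjoint. Therefore $\pi'\le1/K+O(K\gamma)+o(1)=O(\sqrt\gamma)+o(1)$.

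Finally, $2^{-\kappa^2}$-smoothing changes the population law by $2^{-\Omega(\kappa^2)}$, which preserves both (a) and (b). $\square$

### 3.2 Three states are not enough

With three states and large expected counts, any count that regional surveys determine can be found by linear algebra.

**Proposition 1.** *Consider a sequence of regional chains with $L\le3$, in which all nonzero probabilities $\Pr(X_{t-1}=i,X_t=j)$ are at least $\mu$ and $M\mu/T^3\to\infty$. Each count $N_t(i)$ is either determined linearly by $y$, $M$ and flow conservation on the possible transitions, or cannot be guessed from $y$ with probability above $\frac12+o(1)$.*

*Proof.* Each region or its complement has at most one location, so the surveys fix the flow through certain nodes of the trellis of possible transitions. Split each node into an arc, add a source and a sink, and delete the surveyed arcs. If the count is not determined linearly, some real circulation on this graph is nonzero on its arc. That arc then lies on an undirected cycle. The cycle gives a move $z$ with entries in $\{0,\pm1\}$ that preserves the data and changes the count by one.

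Let $\mathbf n$ collect the node and transition tables. By the CGM formula [1, Eq. (2)], $p(\mathbf n+z)/p(\mathbf n)$ is a product of $O(T)$ factors. Each is the ratio of a cell's mean to its count (or its count plus one), or the reciprocal of such a ratio. By Chebyshev's inequality, all factors are $1+o(1/T)$ with probability $1-o(1)$. So $\mathbf n$ and $\mathbf n+z$ are within $o(1)$ in total variation. They have the same data, and no guess is correct for both. $\square$

### 3.3 The exponent of the population size

**Theorem 2.** *Fix $L\ge5$. Consider estimating $E[N_t(i)\mid y]$ within $\pm\sqrt M$, given a positive $L$-state survey chain, $M$, $y$, $t$ and $i$. This problem is NP-hard under Turing reductions. Under SETH, no deterministic algorithm solves it in time $M^{L/2-2-\eta}\,\mathrm{poly}(\sigma)$ for any $\eta>0$.*

*Proof.* Let $d=L-4$. Take a Subset Sum instance with target $B$ and $m$ items, each at most $B$. Let $W$ be the least power of two with $W^d>B$, and write the items as digit vectors $w_i\in\{0,\dots,W-1\}^d$. Trying all $(m+1)^{d-1}$ choices of carries reduces the instance to questions of the form

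$$\text{is there } s\in\{\pm1\}^m \text{ with } \textstyle\sum_is_iw_i=h\,?\tag{3}$$

where $\|h\|_\infty=O(mW)$.

Put $\nu=m+\log_2W$ and $H=\nu^4$. Asymptotics are as $\nu\to\infty$. Let $\Lambda$ be the least power of two that is at least $WH^3$, and $M$ the least multiple of $L$ that is at least $\Lambda^2/H$. Then

$$M\ge H^5,\qquad \log M=O(\nu),\qquad M\le B^{2/d}\,\mathrm{poly}(\nu).$$

*The program.* Use registers $a,b,c$ and accumulators $R_1,\dots,R_d$. To *double* $a$, clear $b$ and perform $b\leftarrow b+a$, $a\leftarrow a+b$. Prescribed readings are zero unless stated otherwise. After the initial reads, do the following for each $i$.

1. Free $a$ and double it, with reading $1$ on the last instruction. Now $a$ holds an arbitrary odd integer $s_i$.
2. For $\ell=0,\dots,\log_2\Lambda-1$, add $a$ to each $R_j$ for which bit $\ell$ of $w_i(j)$ is one, and then double $a$. This ends at a time $\tau_i$ with $\Lambda s_i$ in $a$.
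3. Clear $a$, $b$ and $c$.

Finally, read the accumulators, with readings $h$. We have $T=O(\nu^2)$. Let $y_t$ be $|O_t|M/L$ plus the prescribed reading. Every possible count array with data $y$ is then $M/L+u(s)$, where $u(s)$ is the trajectory of a vector $s$ of odd integers satisfying $\sum_is_iw_i=h$.

*The probability of a trajectory.* Let $\mathcal E(u)=\sum_t(u_t(j_t)-u_t(0))^2$, summed over the steps that mix a register $j_t$. By Stirling's formula, for $|\delta|\le n/2$, the log-probability that $\mathrm{Bin}(n,\frac12)$ equals the integer $(n+\delta)/2$ is $-\delta^2/(2n)+O(\delta^4/n^3+\log n)$. The balanced initial table has probability $M^{-O(1)}$. So if all entries of $u=u(s)$ are at most $M^{2/3}$ in absolute value,

$$\log\Pr(N=M/L+u)=-\frac{L}{4M}\,\mathcal E(u)+O(T\log M).\tag{4}$$

Call the rounds $\ell\ge\log_2W$ of item $i$, together with its clearing steps, its *tail*. The tail never touches an accumulator. In it, $a,b,c$ hold $s_i$ times values that do not depend on $i$. Let $g_i$ be the array with these values at $a,b,c$ during the tail, their negative sum at location $0$, and zeros elsewhere.

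The $g_i$ occupy disjoint times and have a common value $G^2=\mathcal E(g_i)$. Geometric growth gives $G=O(\Lambda)$. The last doubling step alone contributes $(3\Lambda/2)^2$, so $G=\Theta(\Lambda)$. All entries of $u(s)-\sum_is_ig_i$ are $O(mW\|s\|_\infty)$. Since $\sqrt{\mathcal E}$ is a seminorm, uniformly in $s$,

$$\sqrt{\mathcal E(u(s))}=G\|s\|_2+O(\sqrt T\,mW\|s\|_\infty)=G\|s\|_2\,(1+o(1/m)).\tag{5}$$

*The posterior.* Put $\lambda=LG^2/(4M)=\Theta(H)$, and note that $T\log M=o(\lambda)$. Suppose (3) is solvable. The trajectory of a solution has entries $O(\Lambda)=O(M^{3/5})$. By (4) and (5), its probability is $e^{-\lambda(m+o(1))}$.

An odd vector outside $\{\pm1\}^m$ has $\|s\|_2^2\ge m+8$. There are only $e^{O(T\log M)}$ count arrays, so those of this kind covered by (4) have total probability at most $e^{-\lambda(m+8-o(1))}$. By Hoeffding's inequality, arrays not covered by (4) have total probability at most $2L(T+1)e^{-2M^{1/3}}$.

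Now apply $2^{-H^2}$-smoothing, which changes probabilities by $2^{-\Omega(H^2)}$ and leaves $\sigma=\mathrm{poly}(\nu)$. Both $M^{1/3}\ge H^{5/3}$ and $H^2$ dominate $\lambda(m+8)=O(H^{5/4})$. In the smoothed chain, the posterior therefore puts all but $e^{-\lambda}=o(1/M)$ of its mass on solutions of (3). Consequently

$$E[N_{\tau_i}(a)\mid y]=M/L+\Lambda\bar s_i+o(1),$$

where $\bar s_i$ is a weighted average of $s_i$ over the solutions.

*Decoding.* Since $\sqrt M=o(\Lambda)$, an estimate that is at least $M/L$ implies that some solution has $s_i=1$. Any smaller estimate implies that some solution has $s_i=-1$. Fix that sign, replace $h$ by $h-s_iw_i$ and $w_i$ by $0$, and continue with the next item. After $m$ calls, $h=0$ exactly when (3) was solvable.

This is a polynomial-time reduction, which proves NP-hardness. An algorithm with the stated running time, where we may assume $\eta<d/2$, would solve Subset Sum in time $B^{1-2\eta/d}\,\mathrm{poly}(m,\log B)$. By [16], this contradicts SETH. $\square$

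## 4 A Nearly Matching Algorithm

**Theorem 3.** *Fix $L\ge2$. For a positive survey chain and any $y\in\{0,\dots,M\}^T$, the posterior means of all location and transition counts can be computed within $\pm\eta$ deterministically, in $M^{L/2}\,\mathrm{poly}(\sigma,\log(1/\eta))$ bit operations.*

The algorithm keeps only tables within about $\sqrt M$ of their means. To justify this for unlikely data, we first apply an exponential tilt.

**Lemma 2.** *In time $\mathrm{poly}(\sigma)$ one can compute a survey chain that has the same posterior given $y$, and under which $\Pr(y)\ge2^{-\mathrm{poly}(\sigma)}$.*

*Proof.* Weight each individual's outcome by $e^{\theta\cdot Y}$ and renormalize. A backward pass expresses the result as a survey chain. The posterior is unchanged, and $\Pr_\theta(y)=\Pr(y)e^{-F(\theta)}$ for the convex function $F(\theta)=M\log E[e^{\theta\cdot Y}]-\theta\cdot y$.

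Let $\theta^*$ minimize $F$ on $[-R,R]^T$, where $R=\lceil\ln(2^\beta M)\rceil$. Given an individual's path, its tilted detection odds at time $t$ are within a factor $2^\beta$ of $e^{\theta_t}$. We claim that $\partial_tF(\theta^*)=ME_{\theta^*}[Y_t]-y_t$ lies in $[-1,1]$. It vanishes if $|\theta_t^*|<R$. If $\theta^*_t=R$, it is nonpositive and $ME_{\theta^*}[Y_t]\ge M-1$. The case $-R$ is symmetric.

Generate the tilted counts by $O(T)$ successive binomial splits. With probability at least $(M+1)^{-O(T)}$, each split takes a prescribed modal value, which is within one of its conditional mean. Stochastic matrices do not expand $\ell_1$ distances, so the resulting data $y'$ satisfy $\|y'-y\|_1=O(T^2)$.

Changing one coordinate of the data by one, within $\{0,\dots,M\}$, lowers its probability by a factor of at most $M2^\beta e^R$. Indeed, flipping the detection of the first eligible individual is an at most $M$-to-one map on populations. Hence $\Pr_{\theta^*}(y)\ge2^{-\mathrm{poly}(\sigma)}$.

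The ellipsoid method [20], followed by rounding, finds $\theta$ with rational $e^{\theta_t}$ and $F(\theta)\le F(\theta^*)+1$ in polynomial time. This loses at most a factor $e$ in $\Pr_\theta(y)$. $\square$

*Proof of Theorem 3.* Work in the chain of Lemma 2. Location counts are sums of transition counts, so consider a transition count $V$. For $0\le h<1$, put $Z_h=E[(1-h)^V\,\mathbf 1\{\text{data}=y\}]$. For $h>0$, the ratio $(Z_0-Z_h)/(hZ_0)$ is within $hM^2$ of $E[V\mid y]$. It thus suffices to compute $Z_0$ and $Z_h$, for $h=\eta/(2M^2)$, with error $O(T\xi)$, where $\xi<\Pr(y)$ and $\log(1/\xi)$ is a large enough polynomial. The weight $(1-h)^V$ amounts to multiplying one entry of one $P_t$ by $1-h$.

*Windows.* Let $\Delta=\lceil\sqrt{M\ln(2L/\xi)}\rceil$ and $K=L(\Delta+1)+1$. Define

$$\ell_t(i)=\max\{0,\lfloor M\Pr(X_t=i)\rfloor-\Delta\}.$$

The *window* at time $t$ consists of the tables $n\ge\ell_t$ with total $M$. It contains $N_t$ except with probability $\xi$. Since $M-\sum_i\ell_t(i)<K$, its tables are distinct modulo $K$, and there are at most $K^{L-1}$ of them.

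Each $y_t$ is within $\Delta$ of its mean, because $\Pr(y)>\xi$. As $K>2\Delta$, requiring the data to equal $y$ only modulo $K$ changes $Z_h$ by at most $T\xi$.

*The forward pass.* Run the forward algorithm on count tables. After each transition, move the mass of every table to the congruent table in the window, discarding it if there is none. Then multiply by the probability that the survey is congruent to $y_t$.

All these operations are $\ell_1$ contractions. The exact forward vector is dominated by the law of $N_t$, so folding changes it by at most $2\xi$. Allowing rounding error $\xi$ per step, the total error is $O(T\xi)$.

*The cost of a step.* A vector on the window has generating polynomial $z^{\ell}g(z)$, where $g$ is homogeneous in $z_0,\dots,z_{L-1}$ of degree below $K$. A transition $P$ turns it into $(Pz)^{\ell}g(Pz)$.

First compute $g(Pz)$ exactly. Gaussian elimination factors $P$ into $O(1)$ permutations, diagonal matrices and shears. A shear requires $O(K^{L-2})$ univariate Taylor shifts of degree below $K$, on numbers of $K\cdot\mathrm{poly}$ bits. Each takes $K^2\cdot\mathrm{poly}$ bit operations [19], for a total of $K^L\cdot\mathrm{poly}$. The other factors cost no more.

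Next set $z_0=1$ and evaluate $(Pz)^\ell g(Pz)$ with the other variables ranging over the $K$th roots of unity. The inverse Fourier transform gives the sums over residue classes, which are the folded masses. Here $|(Pz)_i|\le1$ and the coefficients of $g(Pz)$ have absolute sum $O(1)$, so polynomially many bits of precision suffice. Powers are computed by repeated squaring, and transforming one axis at a time takes $O(K^L)$ operations. The initial multinomial is handled in the same way.

Finally, the survey factor for a table $n$ is

$$\frac1K\sum_{\omega^K=1}\omega^{-y_t}\prod_i\big(1-\rho_t(i)+\rho_t(i)\omega\big)^{n(i)},$$

which costs $K\cdot\mathrm{poly}$ per table. Each step therefore costs $K^L\cdot\mathrm{poly}=M^{L/2}\,\mathrm{poly}(\sigma,\log(1/\eta))$. $\square$

**Concluding Remarks.** The lower bounds are consistent with the experiments of [1], which vary $M$ in a fixed model and measure relative error. Our chains have length growing with $\log M$, and our errors are on the scale $\sqrt M$ of the sampling fluctuations. The constructions also rely on exact counts and on probabilities that are zero or far below $1/M$. We make no claim about Poisson-noise surveys or probabilities bounded away from zero. The exact exponent in $[L/2-2,\,L/2]$ remains open.
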